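# Communication Bounds for Parallel Butterfly Algorithms with Sparse Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication is unavoidable when $p$ processes evaluate $\sum_y e^{iN\Phi(x,y)}g(y)$ from $N^k$ sources at $N^d$ targets, $k\le d$, and how the targets should be shared out. Let $\Phi$ be real-analytic, with a mixed Hessian of rank $k$ at some point. The projections of its frequency manifold define a convex function $h$. Suppose that the sources are spread over the processes and that the relative root-mean-square error $\epsilon$ is small, with $\epsilon^2\log p\le1$. Then every algorithm with a fixed message pattern, whether linear or nonlinear with finite words, needs time $\Omega(\alpha\log p+\beta N^{h(d-\log_Np)})$, however it distributes the targets. Here $\alpha$ is the latency and $\beta$ the inverse bandwidth.

When $p$ is a power of two, butterfly algorithms with precomputed rank-$r$ factors come close to this bound. If $k<d$ and $\Phi$ satisfies a Brascamp–Lieb dimension condition, the bound is $\Omega(\alpha\log p+\beta(N^d/p)^{k/d})$, and it is attained up to an additive $O(\beta r\log p)$. For the Fourier transform from any immersed analytic manifold, it is attained within a factor $O(r\log p)$ by bisecting along a Harder–Narasimhan flag. The main tool is an entropy inequality for the singular values of an arbitrary set of rows of the kernel matrix.

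## 1. Introduction

The *butterfly algorithm* [6, 19] evaluates oscillatory sums

$$f(x)=\sum_{y\in I_Y}e^{iN\Phi(x,y)}g(y),\qquad x\in I_X,$$

in quasi-linear time. It relies on the kernel having a small numerical rank, $r$, on any pair of boxes whose diameters have product $O(1/N)$. The algorithm sweeps through such pairs, splitting target boxes and merging source boxes, and keeps $r$ weights for each pair.

For $N^d$ sources and as many targets, Poulson, Demanet, Maxwell and Ying [22] distributed this sweep over $p$ processes with communication time $O((\alpha+\beta rN^d/p)\log p)$. Their data distribution is a stack of bisections which cycles through the coordinate directions. They left sparse domains, whose sequential treatment is due to Ying [23] among others, for future work, and they did not consider lower bounds.

In many transforms the sources have fewer dimensions than the targets. Radar backprojection, for example, may form a volume image from a two-parameter data set. The *shape* of the set of targets given to a process then matters, because the field is more compressible on some sets than on others. We therefore ask:

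> Which sets of $N^d/p$ targets need the least information from the rest of the machine, how much do they need, and can a butterfly algorithm get by with that much?

The candidates are arbitrary sets, including scattered or arithmetic ones on which interference might lower the rank.

### 1.1. The profile of a phase function

Let $1\le k\le d$, $X=[0,1]^d$ and $Y=[0,1]^k$. Let $N$ be a sufficiently large power of two, and let $I_X$ and $I_Y$ be the grids with coordinates in $\{0,1/N,\dots,1-1/N\}$. The phase $\Phi$ is real-valued and real-analytic near $X\times Y$, and $\mathsf K$ is the $N^d\times N^k$ kernel matrix. Curved domains are covered by composing $\Phi$ with a parametrization.

Write $\pi_{x,y}$ for the $k\times d$ matrix $\partial_y\partial_x\Phi(x,y)$. We assume that there is an interior point $x_0\in X$ such that $\pi_{x_0,y}$ has rank $k$ for some $y$, and we fix it. For a subspace $V\subset\mathbb R^d$, set

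$$\rho(V)=\max_{y\in Y}\dim(\pi_{x_0,y}V).$$

This is the dimension of the orthogonal projection onto $V$ of the *frequency manifold* $\nabla_x\Phi(x_0,Y)$.

The *profile* $h$ is the largest convex function on $[0,d]$ with $h(\dim V)\le\rho(V)$ for all $V$. It is piecewise linear, with $h(0)=0$ and $h(d)=k$. Its slopes lie in $[0,1]$, since $\rho(V)\ge\max(0,k-d+\dim V)$. We put

$$W_p=N^{h(d-\log_Np)}.$$

We call $\Phi$ *balanced* if $\rho(V)\ge\frac kd\dim V$ for all $V$. In that case $W_p=(N^d/p)^{k/d}$. Constants $c,C>0$, and implied constants, depend only on $\Phi$, $x_0$ and, where relevant, the word length.

### 1.2. Results

The cost model and the notions of *$\epsilon$-accurate* and *spread* are defined in Section 2.1.

- **Lower bound (Theorem 3.5).** For small $\epsilon$, every $\epsilon$-accurate algorithm with spread sources uses $\Omega(\log p)$ rounds, and some process receives $\Omega(p^{-C\epsilon^2}W_p)$ words.
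- **Cubes (Theorem 2.3).** For $k<d$ and $p$ a power of two, there is an algorithm with communication time $O(\alpha\log p+\beta(N^d/p)^{k/d}+\beta r\log p)$.
- **Flags (Theorem 2.5).** For $\Phi=x\cdot\omega(y)$, with $\omega$ an analytic immersion and $p$ a power of two, there is an algorithm with communication time $O(\alpha\log p+\beta rW_p\log p)$.

In both algorithms $r$ is polylogarithmic in $\epsilon^{-1}\log N$. For a balanced phase with $k<d$, the optimal communication time of linear algorithms with spread sources is therefore

$$\Theta\big(\alpha\log p+\beta(N^d/p)^{k/d}\big),$$

provided that $p$ is a power of two, $e^{-N^{1/3}}\le\epsilon\le\min(\epsilon_0,(\log p)^{-1/2})$ for a small constant $\epsilon_0$, and either $\alpha\ge\beta r$ or $(N^d/p)^{k/d}\ge r\log p$. Latency and bandwidth are then optimal at once. The bandwidth term is polynomially smaller, in $N^d/p$, than the one obtained by treating the sources as dense.

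### 1.3. Earlier work

Parallel layouts for square butterfly factorizations and for the directional fast multipole method appear in [18] and [3]. Moving processes from directions to spatial boxes as a tree is traversed is the idea of hierarchical partitioning in the multilevel fast multipole algorithm [15]. Our algorithms combine it with the bisection stacks of [22] and a known error analysis [18, 20]. They are the easier half of the paper.

Most communication lower bounds concern a fixed computation. This includes the Hölder–Brascamp–Lieb bounds for loop nests [9], which are attained by parallelepipeds built from flags [11]. Those bounds are the closest in form to ours, but they count accesses to array entries and do not allow compression. Edelman, McCorquodale and Toledo [12] related the communication of an approximate FFT to singular values for a given distribution.

Engquist and Zhao [14] bounded numerical ranks of Helmholtz kernels from below by second moments. For hypersurfaces of nonvanishing curvature, our rank estimate can be obtained from that method or from the Schatten bounds of [16].

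Being balanced is the dimension condition of Bennett, Carbery, Christ and Tao [2] for the maps $\pi_{x_0,y}$. Theorem 3.3 is an oscillatory counterpart of the entropic Brascamp–Lieb inequalities [4, 8]. It is related to the multilinear restriction theorem of [1], which treats linear phases and loses an arbitrarily small power of $N$. See [17] for recent lossless Kakeya-type estimates, and for references to lossless restriction estimates for the paraboloid. Our proof uses none of these results. It perturbs a minimizing distribution, a standard device in information theory, and the choice of perturbations was suggested by Eldan's stochastic localization [13].

We are not aware of earlier communication lower bounds for sparse oscillatory transforms that hold for all algorithms and all target distributions.

## 2. Parallelization

### 2.1. Communication cost model

We use the single-port model of [22], organized into rounds. In a round, each process sends at most one message and receives at most one. The round costs $\alpha+\beta n$, where $n$ is the number of words in its longest message. The pattern and lengths of the messages are fixed in advance. Each source starts on one process, and each target value is delivered by one process. Precomputation that does not involve $g$ is not charged.

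We allow two kinds of algorithm. In a *linear* algorithm, words are complex numbers, and messages and outputs are linear in the data available to the process. In a *finite-word* algorithm, words have a fixed number of bits, and messages and outputs are arbitrary, possibly randomized, functions of the available data.

An algorithm is *$\epsilon$-accurate* if its output $\tilde f$ satisfies

$$\mathbb E\|\tilde f-f\|_2^2\le\epsilon^2N^{d+k}=\epsilon^2\,\mathbb E\|f\|_2^2$$

when the $g(y)$ are independent standard complex Gaussians. For a linear algorithm this says that the relative Frobenius error is at most $\epsilon$. That is implied by the usual pointwise guarantee $\|\tilde f-f\|_\infty\le\epsilon\|g\|_1$.

The sources are *spread* if no process starts with more than a fraction $p^{-1/(2d)}$ of them. Some such condition is needed, since otherwise one process could do everything.

### 2.2. High-level approach

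When $k<d$, the number of weights grows during the sweep. The algorithm of [22] communicates in its last stages, which here would be the most expensive ones. We communicate in the first stages instead.

Let $p=2^P$ with $1\le P\le L=d\log_2N$. Let $D$ be the least power of two with $D\ge1$ and $e^{-D}\le\epsilon/\sqrt{L+1}$. A *schedule of rank $r$* consists of partitions $\mathcal T_X(\ell)$ of $I_X$ and $\mathcal T_Y(\ell)$ of $I_Y$, for $0\le\ell\le L$, with the following properties.

1. $\mathcal T_X(\ell)$ has $2^\ell$ boxes, possibly empty. For $\ell<L$, each is the union of two boxes of level $\ell+1$.
2. $\mathcal T_Y(\ell)$ has $b_\ell$ nonempty boxes. For $\ell>0$, each is the union of at most $2^d$ boxes of level $\ell-1$, its *children*.
3. For $A\in\mathcal T_X(\ell)$ and $B\in\mathcal T_Y(\ell)$, the block $\mathsf K(A,B)$ is entrywise within $e^{-D}$ of a matrix of rank at most $r$.
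4. Source boxes of level $0$ have $O(r)$ points, and target boxes of level $L$ have $O(1)$ points.

We recall the standard nested SVD construction [18, 20].

**Lemma 2.1.** *Given a schedule, there are matrices $\mathsf V_{AB}$, with at most $r$ orthonormal rows, having two properties. First, the weights $\mathsf w_{AB}=\mathsf V_{AB}\,g|_B$ are linear functions of the weights $\mathsf w_{A'B'}$, where $A'$ is the parent of $A$ and $B'$ ranges over the children of $B$. Second, the output*

$$\tilde f|_A=\sum_{B\in\mathcal T_Y(L)}\mathsf K(A,B)\mathsf V_{AB}^H\,\mathsf w_{AB},\qquad A\in\mathcal T_X(L),$$

*is $\epsilon$-accurate.*

*Proof.* Write $\Pi_{AB}=\mathsf V_{AB}^H\mathsf V_{AB}$ and $\Pi'=\bigoplus_{B'}\Pi_{A'B'}$, with $\Pi'=\mathsf I$ at level $0$. Form $\mathsf V_{AB}$ from the leading $r$ right singular vectors of $\mathsf K(A,B)\Pi'$, omitting those with singular value zero. They lie in the range of $\Pi'$, which gives the first property. By orthogonality,

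$$\|\mathsf K(A,B)(\mathsf I-\Pi_{AB})\|_F^2=\|\mathsf K(A,B)(\mathsf I-\Pi')\|_F^2+\|\mathsf K(A,B)(\Pi'-\Pi_{AB})\|_F^2 .$$

Summed over all pairs, the first term on the right is the squared error of the previous level. The second is the squared distance from $\mathsf K(A,B)\Pi'$ to the matrices of rank at most $r$, which is at most $e^{-2D}|A||B|$. Each of the $L+1$ levels therefore adds at most $\epsilon^2N^{d+k}/(L+1)$. ∎

Order the source boxes of each level as in a traversal of their forest, and let $m_\ell=\lceil2^\ell b_\ell/p\rceil$. For $\ell\le P$, cut the list $\mathcal T_Y(\ell)$ into *runs* of $m_\ell$ consecutive boxes, the last of which may be shorter. A box $A\in\mathcal T_X(\ell)$ belongs to the *team* of $p/2^\ell$ processes whose leading $\ell$ bits spell its path from the root. The $i$-th member of the team owns the weights $\mathsf w_{AB}$ for $B$ in the $i$-th run, if there is one.

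> **Algorithm 2.1.** *Early-communication butterfly algorithm, for process $q$.*
>
> 1. Form the weights of the level-$0$ run of $q$ from its sources.
> 2. For $\ell=1,\dots,P$: use the $\ell$-th bit of $q$ to select a child of the current target box. Obtain from the previous team the weights of the children of the new run, and translate them.
> 3. For $\ell=P+1,\dots,L$: translate locally, for all target boxes inside the level-$P$ box of $q$.
> 4. Evaluate $\tilde f$ on that box.

**Lemma 2.2.** *Algorithm 2.1 has communication time $O(\alpha\log p+\beta r\sum_{\ell\le P}m_\ell)$, and each process performs $O(r^2\sum_{\ell\le L}m_\ell)$ operations.*

*Proof.* From $b_{\ell+1}\le b_\ell\le2^db_{\ell+1}$ we get $2^{-d}m_\ell\le m_{\ell+1}\le2m_\ell$. The children of a run of level $\ell+1$ are at most $2^dm_{\ell+1}$ consecutive boxes, so they meet $O(1)$ runs of level $\ell$. The parents of a run of level $\ell$ are at most $m_\ell$ consecutive boxes, so they meet $O(1)$ runs in each of the two new teams.

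The graph of messages in one stage thus has bounded degree. An edge coloring splits it into $O(1)$ rounds, with messages of at most $rm_\ell$ words. Finally, at level $\ell$ a process handles at most $m_\ell$ pairs, at a cost of $O(r^2)$ each. ∎

### 2.3. Algorithm for general phases

**Theorem 2.3.** *Let $k<d$, let $2\le p\le N^d$ be a power of two, and let $e^{-N^{1/3}}\le\epsilon\le1/2$. There is an $\epsilon$-accurate linear algorithm, with spread sources and $N^d/p$ targets per process, whose communication time is*

$$O\big(\alpha\log p+\beta(N^d/p)^{k/d}+\beta r\log p\big),\qquad r=O(D^k).$$

*Each process performs $O(r^2(N^d/p+\log p))$ operations.*

*Proof.* Bisect $X$ cyclically. At level $\ell$ the target boxes have sides at most $2^{-i}$, where $i=\lfloor\ell/d\rfloor$. Take as source boxes the dyadic cubes of side $\min(1,D2^i/N)$.

We check property 3 as in [6]. Fix $x_A\in A$. For $x\in A$, the function $u(y)=N[\Phi(x,y)-\Phi(x_A,y)]$ is real on $B$. It extends holomorphically to a fixed neighborhood of $Y$, with gradient $O(N2^{-i})$. Hence $|e^{iu}|\le e^{CD}$ on a product of Bernstein ellipses around $B$ with a fixed parameter greater than one. Truncating the Chebyshev series of $e^{iu}$ at degree $O(D)$ in each variable leaves an error of at most $e^{-D}$. Multiplying by $e^{iN\Phi(x_A,y)}$ gives a separable approximation with $r\asymp D^k$ terms.

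We have $b_\ell\le1+CD^{-k}(N^d/2^\ell)^{k/d}$, and so

$$r\sum_{\ell\le P}m_\ell\le Cr\log p+C(N^d/p)^{k/d}\sum_{\ell\le P}2^{-(1-k/d)(P-\ell)}.$$

The last sum is bounded. The numbers $2^\ell b_\ell$ at least double every $d$ levels and end at $N^d$, which gives the operation count.

A process starts with at most $\max(N^k/p,D^k)$ sources. They are spread because $D/N\le N^{-1/2}\le p^{-1/(2d)}$. ∎

### 2.4. Algorithm for Fourier phases

If the phase is not balanced, cycling through the directions can be wasteful. For $\Phi=x\cdot\omega(y)$, the profile tells us in which order to bisect. Let $0=j_0<\dots<j_n=d$ be the abscissae of the vertices of the graph of $h$. The next lemma is the usual Harder–Narasimhan argument.

**Lemma 2.4.** *There are subspaces $V_0\subset\dots\subset V_n$ with $\dim V_i=j_i$ and $\rho(V_i)=h(j_i)$.*

*Proof.* Each vertex is attained by some subspace. By analyticity, $\dim\pi_{x_0,y}V=\rho(V)$ for almost every $y$. Using one such $y$ for four subspaces gives

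$$\rho(V\cap V')+\rho(V+V')\le\rho(V)+\rho(V').$$

Suppose that $V_i\not\subset V_{i+1}$. Then $\dim(V_i\cap V_{i+1})<j_i<j_{i+1}<\dim(V_i+V_{i+1})$, and the outer pair has the same sum as the inner pair. Since $h$ is convex and has a corner at $j_i$, its values on the outer pair have a strictly larger sum than on the inner pair. This contradicts the displayed inequality. ∎

**Theorem 2.5.** *Let $\Phi=x\cdot\omega(y)$, where $\omega:Y\to\mathbb R^d$ is an analytic immersion. Let $2\le p\le N^d$ be a power of two, and let $0<\epsilon\le1/2$. There is an $\epsilon$-accurate linear algorithm with communication time*

$$O\big(\alpha\log p+\beta r(\Lambda W_p+\log p)\big),\qquad r=O(D^d),$$

*where $\Lambda=1$ if all slopes of $h$ are less than one, and $\Lambda=\log p$ otherwise. Each process has $O(N^d/p)$ targets and $O(N^k/p+1)$ sources, and performs $O(r^2(N^d/p)\log N)$ operations. The sources are spread once $p$ exceeds a constant.*

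*Proof.* Choose a basis with $V_i=\operatorname{span}(v_1,\dots,v_{j_i})$. Write $x=\sum_l x'_lv_l$ and $\omega'_l=v_l\cdot\omega$, so that $\Phi=x'\cdot\omega'$. Scale the basis so that $X$ lies inside a unit cube in the coordinates $x'$.

*The schedule.* Target boxes have sides $R_l/N$ in these coordinates, and initially every $R_l=N$. For $i=n,n-1,\dots,1$, cycle through the indices $j_{i-1}<l\le j_i$, halving one $R_l$ per level, until all of these equal one. Source boxes are the nonempty preimages under $\omega'$ of the cells of the grid $\vartheta+\prod_lR_l^{-1}\mathbb Z$. The shift $\vartheta$ is chosen below.

Relative to the centers of a pair of boxes, $N|(x'-x'_A)\cdot(\omega'-\omega'_B)|\le d/4$. Taylor expansion of the exponential to degree $O(D)$ therefore gives $r=O(D^d)$. A source box of level $0$ has $O(1)$ points because $\omega$ is an immersion.

*Counting cells.* We claim that

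$$b_\ell\le CN^{h(t_\ell)},\qquad t_\ell=d-\ell/\log_2N. \tag{2.1}$$

The argument is Vitushkin's; see [24]. Let $\Omega=\omega'(Y)$. Call $I\subset\{1,\dots,d\}$ *independent* if $\rho(\operatorname{span}\{v_l:l\in I\})=|I|$. If $I$ is not independent, the projection of $\Omega$ to the coordinates in $I$ is a null set, by Sard's theorem. For almost every $\vartheta$, then, a grid flat $\{\omega'_I=\text{const}\}$ can meet $\Omega$ only when $I$ is independent. Fix such a $\vartheta$.

Given a closed cell that meets $\Omega$, take a face of least dimension that meets $\Omega$. The set $\Omega$ misses the relative boundary of this face. Hence the face contains a connected component of the intersection of $\Omega$ with the flat it spans.

By Gabrielov's finiteness theorem [5], the fibers of an analytic map on a compact cube have a uniformly bounded number of components. There are $O(\prod_{l\in I}R_l)$ grid flats of type $I$ that meet $\Omega$, and a component lies in at most $2^d$ cells. Thus $b_\ell\le C\max_I\prod_{l\in I}R_l$, with the maximum taken over independent sets.

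While the $i$-th group is being bisected, $R_l=N$ for $l\le j_{i-1}$, $R_l\asymp N^u$ within the group for some $u\in[0,1]$, and $R_l=1$ beyond it. For every $i$, an independent set has at most $\rho(V_i)=h(j_i)$ elements in $[1,j_i]$. Therefore

$$\prod_{l\in I}R_l\le CN^{(1-u)h(j_{i-1})+uh(j_i)},\qquad N^{t_\ell}=\prod_{l=1}^dR_l\asymp N^{(1-u)j_{i-1}+uj_i}.$$

Since $h$ is affine on $[j_{i-1},j_i]$ and Lipschitz, (2.1) follows.

*The cost.* Let $\theta_*$ be the largest slope of $h$. For $\ell\le P$, (2.1) gives $m_\ell\le1+CW_p2^{-(1-\theta_*)(P-\ell)}$. For every $\ell$ it gives $m_\ell=O(N^d/p)$, since $h(t)\le t$. Lemma 2.2 now yields both costs. The bounds on the numbers of targets and sources follow from $\prod_lR_l=N^d/p$ at level $P$ and from $b_0=O(N^k)$. ∎

## 3. Lower bounds

We will show that no set of targets has a much smaller numerical rank than the profile predicts. It is easier to work with entropy than with rank. Let $\psi_x\in\mathbb C^{I_Y}$ be the unit vector with entries $N^{-k/2}e^{iN\Phi(x,y)}$. For a probability distribution $\nu$ on targets, define

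$$\mathsf G_\nu=\sum_x\nu(x)\psi_x\psi_x^H,\qquad S(\nu)=-\operatorname{tr}\mathsf G_\nu\log\mathsf G_\nu,\qquad H(\nu)=-\sum_x\nu(x)\log\nu(x).$$

In Sections 3.1 and 3.2, $\mathbb E$ denotes expectation over $x\sim\nu$.

### 3.1. Two preliminary estimates

Let $\rho_j$ be the minimum of $\rho$ over subspaces of dimension $j$, so that $\rho_j\ge h(j)$.

**Lemma 3.1.** *There are a closed cube $X'\subset X$ centered at $x_0$ and an exponent $\gamma\in(0,1/2]$ with the following property. Let $x\in X'$, let $\dim V=j$ with $\rho_j\ge1$, and let $s(y)$ be the $\rho_j$-th largest singular value of $\pi_{x,y}|_V$. For $u\ge1/N$, the fraction of $y\in I_Y$ with $s(y)\le u$ is at most $Cu^{4\gamma}$.*

*Proof.* For a $d\times j$ matrix $\mathsf U$ with orthonormal columns, let $\Theta(x,\mathsf U,y)$ be the sum of the squares of the $\rho_j\times\rho_j$ minors of $\pi_{x,y}\mathsf U$. If the columns span $V$, then $\Theta\le Cs(y)^2$.

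Each function $\Theta(x_0,\mathsf U,\cdot)$ is analytic and not identically zero. So at each $y\in Y$, some directional derivative $\partial_v^m\Theta$ with $m\ge0$ is nonzero. It stays bounded away from zero on a neighborhood of $(x_0,\mathsf U,y)$. By compactness, finitely many of these neighborhoods cover all triples with $x$ in a small cube $X'$.

A function on an interval whose $m$-th derivative is bounded away from zero, $m\ge1$, has modulus at most $w$ on a set of length $O(w^{1/m})$ [7]. Apply this along lines parallel to $v$. Where $m=0$, the sublevel set is empty for small $w$. We obtain $|\{y\in Y:s(y)\le u\}|\le Cu^{4\gamma}$ for some $\gamma>0$. Since $s$ is Lipschitz, the same bound holds for the fraction of grid points when $u\ge1/N$. ∎

For a real function $\xi$ with $\mathbb E\xi=0$, let

$$J(\xi)=-\frac{d^2}{du^2}S\big((1+u\xi)\nu\big)\Big|_{u=0}.$$

The next lemma is the standard comparison between the Kubo–Mori and Bures metrics [21], in the form we need.

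**Lemma 3.2.** *For every Hermitian matrix $\mathsf Z$,*

$$J(\xi)\ge\mathbb E\xi^2-\mathbb E\|(\mathsf Z-\xi(x)\mathsf I)\psi_x\|_2^2 .$$

*In particular, $J(\xi)\ge0$.*

*Proof.* Let $\dot{\mathsf G}=\mathbb E\,\xi\psi_x\psi_x^H$. For small $u$, the range of $\mathsf G_\nu+u\dot{\mathsf G}$ is that of $\mathsf G_\nu$. Work in an eigenbasis of $\mathsf G_\nu$, with eigenvalues $\mu_a$. The formula for the second derivative of a trace function, followed by the inequality between logarithmic and arithmetic means, gives

$$J(\xi)=\sum_{\mu_a,\mu_b>0}|\dot{\mathsf G}_{ab}|^2\,\frac{\log\mu_a-\log\mu_b}{\mu_a-\mu_b}\ \ge\sum_{\mu_a,\mu_b>0}\frac{2|\dot{\mathsf G}_{ab}|^2}{\mu_a+\mu_b}.$$

The quotient is read as $1/\mu_a$ when $\mu_a=\mu_b$. Each term on the right is at least

$$2\operatorname{Re}(\overline{\mathsf Z_{ab}}\,\dot{\mathsf G}_{ab})-\tfrac12(\mu_a+\mu_b)|\mathsf Z_{ab}|^2,$$

and this expression is nonpositive for the omitted pairs. Hence $J(\xi)\ge2\operatorname{tr}\mathsf Z\dot{\mathsf G}-\operatorname{tr}\mathsf G_\nu\mathsf Z^2$, which is the claim. Taking $\mathsf Z=0$ gives $J(\xi)\ge0$. ∎

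### 3.2. An entropy inequality

**Theorem 3.3.** *Every probability distribution $\nu$ on $I_X\cap X'$ satisfies*

$$S(\nu)\ge h\!\left(\frac{H(\nu)}{\log N}\right)\log N-C .$$

The idea is to minimize the difference of the two sides plus a bounded penalty. If the minimizer were not tightly concentrated, we could tilt it along its principal axes. Difference operators in $y$ detect enough of these tilts to violate the second-order condition for a minimum.

*Proof.* Let $\theta t-\zeta$ be one of the affine pieces of $h$. Then $0\le\theta\le1$, $\zeta\ge0$, and $\theta j\le\rho_j+\zeta$ for all $j$. Since $h$ is the maximum of its pieces, it suffices to prove that

$$S(\nu)\ge\theta H(\nu)-\zeta\log N-C. \tag{3.1}$$

*Step 1: a penalized minimum.* Given $\nu$, set

$$\bar x=\mathbb Ex\in X',\qquad z=N(x-\bar x),\qquad\Sigma=\mathbb Ezz^T,\qquad\tau=1+\operatorname{tr}\Sigma\le1+dN^2 .$$

Let $a=1/(4d+4)$ and $\kappa=a\gamma$. Define

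$$\phi(\tau)=\frac\zeta2\log\tau+\Gamma\big[(\tau/N^2)^\kappa-\tau^{-\kappa}\big],\qquad\delta=\max\{\tau^{-a},(\tau/N^2)^a\}\ge N^{-a}.$$

The constant $\Gamma\ge2/\kappa$ will be chosen large. Until it is fixed, no other constant depends on it. Differentiation gives

$$2\tau\phi'(\tau)\ge\zeta+2\Gamma\kappa\delta^\gamma,\qquad-\tau^2\phi''(\tau)\ge(\tau/N^2)^\kappa. \tag{3.2}$$

Let $\nu$ minimize the continuous function $\Psi=S-\theta H+\phi(\tau)$ over distributions on $I_X\cap X'$. Along the path $(1+u\xi)\nu$, with $\mathbb E\xi=0$, the second derivative of $H$ at $u=0$ is $-\mathbb E\xi^2$, and $\tau$ becomes $\tau+u\,\mathbb E\xi|z|^2-u^2|\mathbb E\xi z|^2$. The second derivative of $\Psi$ is nonnegative, so

$$J(\xi)+2\phi'(\tau)\,|\mathbb E\xi z|^2+|\phi''(\tau)|\,(\mathbb E\xi|z|^2)^2\le\theta\,\mathbb E\xi^2. \tag{3.3}$$

All three terms on the left are nonnegative.

Taking $\xi=|z|^2-\mathbb E|z|^2$ gives $\mathbb E\xi^2\le1/|\phi''(\tau)|$. Using (3.2), $\kappa\le1/2$ and $\tau/N^2\le1+d$, we obtain

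$$N^{-2}\,\mathbb E|z|^4\le C\tau(\tau/N^2)^{1/2}\le C\tau\delta^{2d+2}. \tag{3.4}$$

This bound will control the nonlinearity of $\Phi$.

*Step 2: a spectral gap.* Suppose, for a contradiction, that $\delta\le1/(4d)$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_m$. We have $\tau\ge\delta^{-(4d+4)}$ and $\lambda_1\ge\tau/(2d)>\tau\delta^2$. Hence one of the $d$ intervals $(\tau\delta^{2i+2},\tau\delta^{2i}]$, $1\le i\le d$, contains no eigenvalue.

Fix that $i$. Let $\lambda_1,\dots,\lambda_j$ be the eigenvalues above the interval, and put $\sigma^2=\tau\delta^{2i+1}$. Then $j\ge1$ and

$$\lambda_j\ge\sigma^2/\delta,\qquad\lambda_m\le\delta\sigma^2\ \ (m>j),\qquad\lambda_1+\dots+\lambda_j\ge(1-\delta)\tau. \tag{3.5}$$

From $\sigma^2\ge\tau\delta^{2d+1}$ and (3.4), we also have

$$\sigma\ge\delta^{-2},\qquad\sqrt\tau/\sigma^2\le\delta,\qquad N^{-2}\,\mathbb E|z|^4\le C\delta\sigma^2. \tag{3.6}$$

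Let $V=\operatorname{span}(v_1,\dots,v_j)$, and write

$$z=\sum_{m\le j}\lambda_m^{1/2}\xi_mv_m+z^\perp,\qquad z^\perp\perp V.$$

The vector $\boldsymbol\xi=(\xi_1,\dots,\xi_j)$ has mean zero and identity covariance. Moreover $|\mathbb E\xi_mz|^2=\lambda_m$ and $\mathbb E|z^\perp|^2\le d\delta\sigma^2$.

*Step 3: detecting the tilts.* We claim that

$$\sum_{m\le j}J(\xi_m)\ge\rho_j-C_1\delta^\gamma. \tag{3.7}$$

Multiply every $\psi_x$ by the diagonal unitary matrix $e^{-iN\Phi(\bar x,y)}$. This changes neither $S$ nor $J$. Write $\pi_y=\pi_{\bar x,y}$. For neighboring grid points, Taylor's theorem and $|z|\le\sqrt d\,N$ give

$$\psi_x(y\pm e_l/N)=\psi_x(y)\Big[1\pm\frac iN(\pi_yz)_l+\frac1N\,O\big(1+|z|^2/N\big)\Big].$$

Let $\mathsf D_l$ be the Hermitian difference operator

$$(\mathsf D_l\psi)(y)=\frac N{2i}\big[\psi(y+e_l/N)-\psi(y-e_l/N)\big],$$

where vectors are extended by zero outside $I_Y$. Let $w$ be a real Lipschitz function on $Y$ which vanishes within $1/N$ of $\partial Y$. Then

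$$\tfrac12(w\mathsf D_l+\mathsf D_lw)\psi_x(y)=\Big[w(y)(\pi_yz)_l+O\big(\|w\|_\infty(1+|z|^2/N)+\operatorname{Lip}w\big)\Big]\psi_x(y). \tag{3.8}$$

We choose the coefficients $w$ by regularized least squares. Set

$$\mathsf B_y=\pi_y\big[\lambda_1^{1/2}v_1,\dots,\lambda_j^{1/2}v_j\big],\qquad\mathsf R_y=(\mathsf B_y\mathsf B_y^T+\sigma^2\mathsf I)^{-1},\qquad\mathsf M_y=\mathsf R_y\mathsf B_y,\qquad\mathsf Q_y=\mathsf M_y^T\mathsf B_y .$$

Then $0\preceq\mathsf Q_y\preceq\mathsf I$ and $\|\mathsf M_y\|\le1/\sigma$. Differentiating in $y$ gives

$$\partial\mathsf M=\mathsf R\,\partial\mathsf B\,(\mathsf I-\mathsf Q)-\mathsf M\,\partial\mathsf B^T\,\mathsf M,$$

so $\|\partial\mathsf M\|\le C\sqrt\tau/\sigma^2\le C\delta$ by (3.6).

Let $\chi:Y\to[0,1]$ vanish within $\delta$ of $\partial Y$, equal one at distance at least $2\delta$, and have Lipschitz constant $O(1/\delta)$. By (3.6), the functions $w_{lm}=\chi(y)(\mathsf M_y)_{lm}$ have Lipschitz constant $O(\delta)$. Define the Hermitian matrices

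$$\mathsf Z_m=\tfrac12\sum_{l=1}^k(w_{lm}\mathsf D_l+\mathsf D_lw_{lm}),\qquad m\le j.$$

Since $\pi_yz=\mathsf B_y\boldsymbol\xi+\pi_yz^\perp$, (3.8) gives

$$\mathsf Z_m\psi_x(y)=\Big[\chi(y)(\mathsf Q_y\boldsymbol\xi)_m+O\Big(\frac{1+|z|^2/N+|z^\perp|}{\sigma}+\delta\Big)\Big]\psi_x(y).$$

The error term has mean square $O(\delta)$, by (3.5) and (3.6). Also

$$\mathbb E|(\mathsf I-\chi\mathsf Q_y)\boldsymbol\xi|^2=\operatorname{tr}(\mathsf I-\chi\mathsf Q_y)^2\le j-\chi\operatorname{tr}\mathsf Q_y .$$

Lemma 3.2 and the triangle inequality therefore yield

$$\sum_{m\le j}J(\xi_m)\ge N^{-k}\sum_{y\in I_Y}\chi(y)\operatorname{tr}\mathsf Q_y-C\delta^{1/2}.$$

If $\rho_j=0$, this proves (3.7). Otherwise, apply Lemma 3.1 at $\bar x$ with $u=\delta^{1/4}$. All but a fraction $C\delta^\gamma$ of the sources have $\chi(y)=1$ and $s(y)>\delta^{1/4}$. At these sources, (3.5) shows that $\mathsf B_y$ has at least $\rho_j$ singular values $\varsigma$ with $\varsigma^2\ge\sigma^2\delta^{-1/2}$. Each contributes $\varsigma^2/(\varsigma^2+\sigma^2)\ge1-\delta^{1/2}$ to $\operatorname{tr}\mathsf Q_y$. This proves (3.7).

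*Step 4: the minimizer is concentrated.* Sum (3.3) over $\xi=\xi_1,\dots,\xi_j$, and use (3.2), (3.5) and (3.7):

$$\rho_j-C_1\delta^\gamma+(\zeta+2\Gamma\kappa\delta^\gamma)(1-\delta)\le\theta j\le\rho_j+\zeta .$$

This forces $\Gamma\kappa\le C_1+\zeta$. We choose $\Gamma$ with $\Gamma\kappa>C_1+\zeta+4d^2$. The supposition of Step 2 is then false, so $\delta>1/(4d)$.

If $\tau\ge2$, then $\lambda_1\ge\tau/(2d)$. Applying (3.3) to $\xi=\lambda_1^{-1/2}v_1\cdot z$ gives $2\phi'(\tau)\lambda_1\le1$. By (3.2), $\Gamma\kappa\delta^\gamma\le d$, which also contradicts the choice of $\Gamma$.

Thus $\tau<2$ at the minimizer. Since $z$ ranges over a translate of $\mathbb Z^d$, Gibbs' inequality gives

$$H(\nu)\le\mathbb E|z|^2+\log\sum_ze^{-|z|^2}\le C .$$

As $S\ge0$ and $\phi\ge-\Gamma$, the minimum of $\Psi$ is at least $-C$. For an arbitrary distribution, $\phi(\tau)\le\zeta\log N+C$. Together these prove (3.1). ∎

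### 3.3. From entropy to communication

**Corollary 3.4.** *Let $E\subset I_X\cap X'$ be nonempty, and let $0\le\eta\le\eta_0<1$. If some matrix of rank at most $W$ is within squared Frobenius distance $\eta|E|N^k$ of $\mathsf K(E,I_Y)$, then*

$$W\ge c\,\big(|E|/N^d\big)^{\eta/(1-\eta)}\,N^{h(\log_N|E|)},$$

*where $c$ also depends on $\eta_0$.*

*Proof.* Since $\eta<1$, we have $W\ge1$, and we may assume $W\le N^k$. Let $\nu$ be uniform on $E$. The eigenvalues of $\mathsf G_\nu$ are the squared singular values of $\mathsf K(E,I_Y)$, divided by $|E|N^k$. By the Eckart–Young theorem, those after the first $W$ sum to at most $\eta$. Hence

$$S(\nu)\le\log2+(1-\eta)\log W+\eta k\log N .$$

With $t=\log_N|E|$, Theorem 3.3 now gives

$$(1-\eta)\big(\log W-h(t)\log N\big)\ge-\eta\,(k-h(t))\log N-C .$$

Finally, $k-h(t)\le d-t$, because the slopes of $h$ are at most one. ∎

**Theorem 3.5.** *There is a constant $\epsilon_0>0$ with the following property. Let $2\le p\le N^d$ and $0<\epsilon\le\epsilon_0$. Consider any $\epsilon$-accurate linear or finite-word algorithm with spread sources and any distribution of the targets. It uses at least $(\log_2p)/(4d)$ rounds, and some process receives at least $c\,p^{-C\epsilon^2}W_p$ words. In particular, if $\epsilon^2\log p\le1$, its communication time is*

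$$\Omega(\alpha\log p+\beta W_p).$$

*Proof.* Let $\mu=p^{-1/(2d)}$.

*Rounds.* After $R$ rounds, the data of a process depend on the sources of at most $2^R$ processes. Every other source adds one to the mean-square error at each of its targets. Hence $\epsilon^2\ge1-2^R\mu$. If $1-\epsilon_0^2\ge2^{-1/(4d)}$, this gives $2^R\ge p^{1/(4d)}$.

*Words.* The cube $X'$ contains at least $c_0N^d$ targets. The processes which deliver at least $c_0N^d/(2p)$ of these account for at least $c_0N^d/2$ of them. One such process, $q$, therefore delivers a set $E\subset X'$, with $|E|\ge c_0N^d/(2p)$, on which the total mean-square error is at most

$$\Delta=(2\epsilon^2/c_0)\,|E|N^k .$$

Let $I_q$ be the set of its sources, let $\mathsf L=\mathsf K(E,I_Y\setminus I_q)$, and suppose that $q$ receives $W$ words. We claim that $\mathsf L$ is within squared Frobenius distance $2\Delta$ of a matrix of rank at most $CW$.

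For a linear algorithm, the dependence of the output on the sources outside $I_q$ factors through the $W$ received words. The claim follows at once.

For a finite-word algorithm, let $n\le CW$ be the number of bits received. Fix the sources in $I_q$ and all random choices so that the conditional error is at most $\Delta$. The output then takes at most $2^n$ values. After subtracting the contribution of $I_q$, it is an $n$-bit quantizer for the Gaussian vector $\mathsf Lg|_{I_Y\setminus I_q}$.

Let $\lambda_i$ be the squared singular values of $\mathsf L$. If $\sum_i\lambda_i\le\Delta$, the zero matrix proves the claim. Otherwise, choose $w$ with $\sum_i\min(\lambda_i,w)=\Delta$. The rate-distortion formula for independent Gaussians [10, Theorem 10.3.3] gives

$$n\ge\sum_{\lambda_i>w}\log_2(\lambda_i/w).$$

So at most $n$ of the $\lambda_i$ exceed $2w$, and the others sum to at most $2\Delta$. This proves the claim.

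Append zero columns for $I_q$. Corollary 3.4 then applies with $\eta=\mu+4\epsilon^2/c_0$. For small $\epsilon_0$ this is bounded away from one, because $\mu\le2^{-1/(2d)}$. Since $h$ is nondecreasing and $1$-Lipschitz, we obtain $W\ge c\,p^{-C\eta}W_p$. It remains to note that $p^\mu$ is bounded. ∎

## 4. Examples

The costs in this section are those of the model, under the hypotheses of the theorems above. No timings are reported.

### 4.1. Curves and hypersurfaces

If the frequency manifold is a curve which lies in no affine hyperplane, then $\rho(V)=1$ for every $V\ne0$. The phase is balanced, and $W_p=N/p^{1/d}$.

If it is a hypersurface, the kernel of $\pi_{x_0,y}$ at a regular point is its normal line. Thus $\rho(V)=\dim V$ unless $V$ contains all the normals. When the normals span $\mathbb R^d$, the phase is balanced, and $W_p=(N^d/p)^{(d-1)/d}$. This covers patches of spheres and also of circular cones, whose Gaussian curvature vanishes.

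### 4.2. Three-dimensional backprojection

Let $\Phi=(1+y_1)\,|x-\mathbf r(y_2)|$, where $\mathbf r$ is an analytic flight path outside $X\subset\mathbb R^3$. The frequency manifold lies on the cone over the directions from the path to $x_0$. Its normals span $\mathbb R^3$ unless the path is coplanar with $x_0$.

Outside that case, $W_p=N^2/p^{2/3}$, and cubes attain this up to the additive term in Theorem 2.3. A process holds only $N^2/p$ of the data on average. No target distribution can make the communication scale like that quantity.

### 4.3. A cylinder

Let $\omega(y)=(\cos y_1,\sin y_1,y_2)$. The horizontal plane has $\rho=1$, so the phase is not balanced. The profile is $h(t)=\max(t/2,\,t-1)$, and

$$W_p=\begin{cases}N^2/p,&p\le N,\\ (N^3/p)^{1/2},&p\ge N.\end{cases}$$

The schedule of Theorem 2.5 cuts $X$ into horizontal slabs until they are one grid point thick, and only then subdivides them. At $p=N$ we have $W_p=N$, whereas the bound for cubes is $N^{4/3}$.

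## 5. Conclusions and future work

For real-analytic phases with a mixed Hessian of rank $k$, spread sources and small $\epsilon$ with $\epsilon^2\log p\le1$, the profile gives a communication lower bound that holds for every target distribution. For balanced phases with $k<d$, cubic tiles and early communication attain it up to an additive $O(\beta r\log p)$. For Fourier phases, bisection along the Harder–Narasimhan flag attains it within a factor $O(r\log p)$. Transposing a linear algorithm reverses its messages and preserves its Frobenius error, so the linear results also apply when the targets are the sparse side.

Several gaps remain. For a nonlinear phase that is not balanced, Theorem 3.5 still applies, but the flag may vary with $x$ and we have no matching algorithm. When $h$ has a piece of slope one, as it does for $k=d$, our bounds do not decide whether the factor $\log p$ in the bandwidth is needed. The factor $p^{-C\epsilon^2}$ enters in the passage from entropy to rank, and we do not know how to remove it in general. Finally, the algorithms have not been implemented, and we have not addressed the cost of precomputation.
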